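# Simplifying the Analysis of Attention in Graph Neural Networks via Two Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-based Graph Neural Networks (GNNs) update a node with a softmax-weighted average over its neighborhood. Zhang and Xie showed that two neighborhoods are indistinguishable to every such aggregator exactly when they share their central feature and their feature distribution. Their proof compares ground sets by perturbing the feature map, then compares central features by an irrationality argument. In this work, we give a proof of a few lines that needs neither step. Attention scored by distance returns the neighborhood mean at infinite temperature and tends to the central feature as the temperature falls to zero. These two values give the two conditions of the theorem. The proof is self-contained and does not need a countable feature space. As a separate complement, we determine the families of attention functions for which the theorem stays true.

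## Introduction

A message-passing GNN sees the neighborhood of a node only through its aggregator, so the power of the network depends on which neighborhoods the aggregator can tell apart. Sums can retain a whole multiset of features, while means retain only its proportions (Xu et al. 2019).

Attention-based aggregators, such as that of the Graph Attention Network (GAT) (Veličković et al. 2018), use weights that depend on the central node. The main theorem of Zhang and Xie (2020) says that they retain the central feature and the proportions, and nothing else. In particular they lose the size of the neighborhood, which motivates the Cardinality Preserved Attention models of that paper.

The substantial half of the theorem is that both the central feature and the proportions can be recovered. The original proof obtains this indirectly, through two arguments by contradiction. We read both quantities directly from the outputs of the aggregator. Our contributions are the following:

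- We prove the theorem from one formula, evaluated at one parameter value and in one limit. The proof has no case distinction and uses no auxiliary lemma.
- We cover every feature space and every embedding dimension. We also correct a slip in the printed statement: the ratio of multiplicities is rational and need not be an integer.
- We give an exact criterion for the theorem to hold within a restricted family of attention functions. A single dot-product score or a single nondegenerate GAT score suffices.

## Preliminaries

### Notations

Let $\mathcal X$ be a set of features. We write a finite nonempty multiset over $\mathcal X$ as $X=(S,\mu)$, with ground set $S$ and multiplicities $\mu$. Its *distribution* is $p(s)=\mu(s)/|X|$, extended by zero outside $S$. Sums over $X$ count multiplicity.

A *neighborhood* is a pair $(c,X)$ with $c\in X$, where $c$ is the central feature. The condition $c\in X$ is part of Zhang and Xie's model, in which a node attends to itself as well as to its neighbors. Appendix D covers the case where it is dropped.

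### Attention-Based Aggregators

Fix $n\ge1$. A feature map $f:\mathcal X\to\mathbb R^n$ and an attention function $Att:\mathbb R^n\times\mathbb R^n\to\mathbb R$ define the aggregator

$$
h(c,X)=\sum_{x\in X}\alpha_{cx}f(x),\qquad
\alpha_{cx}=\frac{\exp Att(f(c),f(x))}{\sum_{y\in X}\exp Att(f(c),f(y))}. \tag{1}
$$

The *indicator* of a set of features is the map $f$ equal to $(1,0,\dots,0)$ on that set and to $0$ elsewhere.

### Related Works

The closest work is Zhang and Xie (2020, Theorem 1), whose proof is the only earlier proof of the full equivalence that we know. It builds on Xu et al. (2019, Corollary 8), who show that mean aggregation captures exactly the distribution of a multiset of bounded size over a countable space. He, Ong, and Bai (2021) give analogues for attention that also uses structural information. Stoll, Müller, and Morris (2025) encode multisets injectively with softmax attention by means of the Lindemann–Weierstrass theorem. They need one choice of parameters to separate many inputs at once, which the theorem considered here does not require.

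Our ingredients are standard. That attention depends on a multiset only through its distribution underlies the measure-valued view of attention (Sander et al. 2022), and the cancellation behind it also appears in Yu and Ha (2026). We claim no novelty for this easy direction. Attention scored by distance is the kernel smoother of Nadaraya (1964) and Watson (1964); see Tsai et al. (2019) for the kernel view of attention. The behavior of this smoother at very large and very small bandwidth is classical. In a similar spirit, Fountoulakis et al. (2022) show in a random graph model that attention can match both a plain graph convolution and a classifier that ignores the graph. Our observation is that these two extremes already prove the substantial half of Zhang and Xie's theorem.

## Limitation of Attention-Based GNNs Revisited

This section states the theorem and compares the two proofs. All proofs are given in full in the appendices.

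### The Neighborhoods That Attention Cannot Distinguish

We consider two questions:

**Q1.** *What information about a neighborhood is enough to compute the output of every attention-based aggregator?*

**Q2.** *Can all of that information be recovered from the outputs?*

Theorem 1 answers Q1 with the pair $(c,p)$, and Q2 in the affirmative.

**Theorem 1** (Zhang and Xie). *Let $\mathcal X$ be any set, and let $(c_1,X_1)$ and $(c_2,X_2)$ be neighborhoods with distributions $p_1$ and $p_2$. The following are equivalent:*

1. *$h(c_1,X_1)=h(c_2,X_2)$ for all $f$ and $Att$.*
2. *$c_1=c_2$ and $p_1=p_2$.*

The equality $p_1=p_2$ says that $X_1=(S,\mu)$ and $X_2=(S,k\cdot\mu)$, where $k=|X_2|/|X_1|$. Zhang and Xie state their condition both as equality of distributions and in this form with $k\in\mathbb N^*$. The first wording is the correct one. For example, $\{a,a\}$ and $\{a,a,a\}$ with center $a$ always have the same output $f(a)$, although neither is an integer multiple of the other.

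### Two Temperatures Recover the Distribution and the Center

The proof uses the scores $Att(u,v)=-t\|u-v\|$, where $t\ge0$ is an inverse temperature. At $t=0$ all weights are equal, so the output is the mean of $f$. As $t\to\infty$ the weight concentrates on the value $f(c)$. Taking $f$ to be an indicator then recovers $p$ and $c$. Table 1 shows what this replaces.

| Step | Zhang and Xie (2020) | Appendix A |
|---|---|---|
| Equal ground sets | Split the sum over $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$, then perturb $f$ to reach a contradiction | Not needed |
| Equal centers | Match coefficients, treat singletons separately, then design scores that make a rational number irrational | Let $t\to\infty$ |
| Proportional multiplicities | Substitute both earlier steps into the softmax identity | Set $t=0$ |

*Table 1: The two proofs that condition 1 implies condition 2.*

## Restricted Attention Mechanisms

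An architecture usually allows only some attention functions, and Zhang and Xie close by asking about the effect of this choice. This section addresses that question for Theorem 1, whose proof does not depend on it.

Call a nonempty family $\mathcal F$ of attention functions *complete* if Theorem 1 remains true when $Att$ ranges over $\mathcal F$ only, with $f$ still arbitrary. Completeness is decided by the classical odds ratio of the $2\times2$ table of unnormalized weights:

$$
\rho_{Att}(u,v)=\exp\big(Att(u,u)+Att(v,v)-Att(u,v)-Att(v,u)\big).
$$

**Theorem 2.** *Let $|\mathcal X|\ge2$. A nonempty family $\mathcal F$ fails to be complete if and only if there is a rational number $q$ such that $\rho_{Att}(u,v)=q$ for all $Att\in\mathcal F$ and all $u\ne v$.*

**Corollary 1.** *Each of the following attention functions forms a complete family by itself:*

- *the dot product $u^\top v$;*
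- *any GAT score $\operatorname{LeakyReLU}(\mathbf a_1^\top u+\mathbf a_2^\top v)$ with $\mathbf a_1,\mathbf a_2\neq0$ and slope $\gamma\in[0,1)$ on negative inputs.*

## Conclusion

An attention-based aggregator depends only on the central feature and the feature distribution, and its two temperature extremes recover both. This gives a short proof of Zhang and Xie's characterization on an arbitrary feature space. The characterization also holds for a fixed dot-product or nondegenerate GAT score. These results concern what some choice of parameters can distinguish, and leave open whether training finds such a choice.

## A. Proof for Theorem 1

*Proof.* Group equal terms in Equation 1, and divide numerator and denominator by $|X|$:

$$
h(c,X)=\frac{\sum_s p(s)\,w(s)\,f(s)}{\sum_s p(s)\,w(s)},\qquad w(s)=\exp Att(f(c),f(s)). \tag{2}
$$

**(2 ⇒ 1)** This expression depends on the neighborhood only through $c$ and $p$.

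**(1 ⇒ 2)** Take $Att(u,v)=-t\|u-v\|$. At $t=0$, Equation 2 equals $\sum_s p(s)f(s)$. As $t\to\infty$, the weight $w(s)$ stays equal to $1$ if $f(s)=f(c)$ and tends to $0$ otherwise. The sums are finite and $p(c)>0$, so Equation 2 tends to $f(c)$. The two outputs agree for every $t$, hence

$$
\sum_s p_1(s)f(s)=\sum_s p_2(s)f(s)\quad\text{and}\quad f(c_1)=f(c_2)\qquad\text{for every } f.
$$

For any $x\in\mathcal X$, the indicator of $\{x\}$ in the first equality gives $p_1(x)=p_2(x)$. The indicator of $\{c_1\}$ in the second gives $c_1=c_2$. ∎

## B. Proof for Theorem 2

*Proof.* Write $K=\exp Att$. Fix a feature $s$ and vectors $u\ne v$, and let $f$ equal $u$ at $s$ and $v$ elsewhere. By Equation 2,

$$
h(c_i,X_i)=\frac{A_iu+B_iv}{A_i+B_i},\qquad A_i=p_i(s)K(f(c_i),u),\quad B_i=(1-p_i(s))K(f(c_i),v).
$$

Since $u\neq v$, the outputs agree exactly when $A_1B_2=A_2B_1$.

If $c_1=c_2$, the factors $K$ cancel and this condition becomes $p_1(s)=p_2(s)$. If $c_1\ne c_2$ and $s=c_1$, it becomes

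$$
\rho_{Att}(u,v)=\frac{p_2(c_1)\,(1-p_1(c_1))}{p_1(c_1)\,(1-p_2(c_1))}. \tag{3}
$$

The denominator is positive because $p_1(c_1)>0$ and $1-p_2(c_1)\ge p_2(c_2)>0$.

**(1)** Suppose $\mathcal F$ is not complete. Then two neighborhoods with $(c_1,p_1)\ne(c_2,p_2)$ have equal outputs for all $f$ and all $Att\in\mathcal F$. Equal centers would force $p_1=p_2$, so $c_1\neq c_2$. Thus Equation 3 holds for all $Att\in\mathcal F$ and $u\ne v$, and its right side is a fixed rational number.

**(2)** Suppose all the odds ratios equal a rational $q$. They are positive, so $q=m_2/m_1$ for positive integers $m_1,m_2$. Choose $c_1\ne c_2$, and let $X_i$ consist of $m_i$ copies of $c_1$ and one copy of $c_2$. The right side of Equation 3 is then $q$.

For an arbitrary $f$, the outputs depend on $f$ only through $u=f(c_1)$ and $v=f(c_2)$. For every $Att\in\mathcal F$, they agree by Equation 3 if $u\ne v$, and both equal $u$ if $u=v$. So $\mathcal F$ is not complete. ∎

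## C. Proof for Corollary 1

*Proof.* If $|\mathcal X|\le1$, condition 2 of Theorem 1 always holds and there is nothing to prove. Otherwise, by Theorem 2, it suffices to show that $\rho_{Att}$ is not constant on pairs $u\neq v$.

For the dot product, $\rho_{Att}(u,v)=\exp\|u-v\|^2$, which is not constant.

For the GAT score, choose $u$ such that $y=\mathbf a_1^\top u$ and $z=\mathbf a_2^\top u$ are both nonzero. This is possible because two hyperplanes do not cover $\mathbb R^n$. Since $\operatorname{LeakyReLU}(r)+\operatorname{LeakyReLU}(-r)=(1-\gamma)|r|$, for $\lambda>0$ we have

$$
\log\rho_{Att}(\lambda u,-\lambda u)=\lambda(1-\gamma)\big(|y+z|-|y-z|\big).
$$

As $yz\ne0$, this is a nonzero multiple of $\lambda$. ∎

## D. Details of the Self-Attention Convention

Suppose that $c_i\in X_i$ is not required. Equation 2 and the step $t=0$ are unchanged. So condition 2 still implies condition 1, and condition 1 still gives $p_1=p_2$. Let $S$ be the common ground set.

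If $S=\{s\}$, the output is $f(s)$ whatever the center is, so the center cannot be recovered. This is the only exception to Theorem 1.

Indeed, let $|S|\ge2$ and $c_1\ne c_2$. Choose $s\in S\setminus\{c_2\}$, taking $s=c_1$ if $c_1\in S$, and let $f$ be the indicator of $\{c_1,s\}$. This set meets $S$ only in $s$, so both values of $f$ occur on $S$. For each center, the denominator of Equation 2 therefore has a positive limit as $t\to\infty$. As in Appendix A, the outputs tend to $f(c_1)$ and $f(c_2)$. These differ, so condition 1 fails.
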